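\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\mean}{mean}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\Comp}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Qrob}{\mathbb Q}
\newcommand{\FF}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\Loss}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Supervised Rates without Target Labels:\\ Holomorphic Losses and Generalization under Label Shift}
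\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which losses can be minimized under label shift as fast as if the target sample were labeled. The labels are vectors, and the covariates are the labels plus bounded noise with an arbitrary unknown law. The minimax excess risk has the supervised exponent $1/2$ if and only if the loss differences between predictions, as functions of the label, extend holomorphically to the complex tube above the range of the covariates. For the squared loss the exact rate is $\log\log N/\sqrt N$. For smooth predictors and weights, regularized importance weighting attains the same upper bounds without knowing the map from labels to covariates. None of the bounds involves an inverse operator.
\end{abstract}
\textit{keywords: label shift, generalization, minimax rate, analytic continuation.}

\section{Introduction}
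A predictor is often deployed on a population whose labels are distributed differently from those it was trained on. Suppose that a hospital records the true severity of a disease together with the readings of an imprecise instrument. A rural clinic owns the same instrument but sees sicker patients, and it cannot measure the true severity. The clinic has to choose a predictor, and two questions arise.
\begin{itemize}
\item Can the clinic, with its own readings and the hospital's records, do as well as if it had measured the severity of each of its patients?
\item How does the answer depend on the way prediction errors are scored?
\end{itemize}

This is label shift with a continuous label. The standard approach estimates the ratio of the two label distributions and runs importance weighted empirical risk minimization (ERM). \citet{aziz} develops this approach for normed label spaces, with a generalization bound proportional to the norm of the inverse of a kernel integral operator. That operator is Hilbert--Schmidt, so it has no bounded inverse on an infinite dimensional space. Later analyses use source conditions instead \citep{kim,liu}. They still control the predictor through the error of the weights, which solve an ill-posed equation.

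In this paper we answer both questions for additive noise, the model used in the synthetic regression experiments of \citet{aziz} and \citet{kim}. Let the label lie in $[-a,a]^d$, and let the noise have any law on $[-b,b]^d$. We prove that the supervised exponent is attainable exactly when the loss differences extend holomorphically, with locally uniform bounds, to
\[
\{\zeta\in\Comp^d:\ |\Re\zeta_i|<a+b\text{ for all }i\}.
\]
The answer therefore depends on the loss at complex points, far from any label that can occur, and it can change at a sharp noise level. For the squared loss, the missing labels cost exactly an iterated logarithm. For the linear-exponential loss they cost only a constant. The log-cosh loss loses a power of the sample size at every positive noise level, and the absolute loss admits no polynomial rate.

The upper bounds come from one inequality: an exponential tilt of one factor changes the $L^2$ norm of a convolution by a bounded factor, whatever the other factor is. For the converse, we factor probability measures into complex measures whose means fill the tube, and we turn every such factorization into a hard adaptation problem. A fast learner then forces the loss to continue analytically.

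Finally, we return to the regularized weight estimator of \citet{aziz}. We show that importance weighted ERM with this estimator has the same upper bounds for smooth predictors, even when the map from labels to covariates is unknown. The proof does not need the estimated weights to be accurate.

\section{Preliminaries}
Let $\Prob$ and $\Qrob$ be the source and target laws of a covariate $X$ and a label $Y$. Under label shift, the conditional law of $X$ given $Y$ is the same for both. We observe $n$ labeled source samples and $m$ unlabeled target samples, all independent. For a set $\mathcal A$ of predictions and a bounded measurable loss $\ell(y,v)$, $v\in\mathcal A$, the target risk of a predictor $f$ is $\Loss(f,\Qrob)=\E_\Qrob[\ell(Y,f(X))]$.

Write $I_r=[-r,r]^d$, let $U_r$ be the uniform law on $I_r$, and define the tube
\[
S_\sigma=\{\zeta\in\Comp^d:\ |\Re\zeta_i|<\sigma\text{ for all }i\},\qquad \|\Phi\|_{S_\sigma}=\sup_{S_\sigma}|\Phi|.
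\]
For $t\in\R^d$, let $|t|$ be its $\ell^1$ norm and let $e_t(y)=e^{t\cdot y}$. For a complex measure $\mu$, we write $\|\mu\|$ for its total variation, $\mathcal F\mu$ for its Fourier transform, and
\[
\|\mu\|_{-s}^2=(2\pi)^{-d}\int|\mathcal F\mu(\xi)|^2(1+\xi\cdot\xi)^{-s}\,d\xi .
\]
This norm is dual to that of the Sobolev space $H^s(\R^d)$. We use $s=0$, where it is the $L^2$ norm, and integers $s>d/2$, where $H^s$ is a reproducing kernel Hilbert space (RKHS). Degrees of polynomials are total degrees. The positive constants $c,C$ never depend on sample sizes, on the noise law, or on the class of predictors.

\section{Problem Setup}

\subsection{Additive Noise}\label{sec:add}
Fix $a,b>0$ and $M\ge2(2a)^{-d}$. Let $\mathfrak M$ be the set of pairs $(\Prob,\Qrob)$ under both of which
\[
X=Y+Z,\qquad Y\in I_a,\qquad Z\sim k\text{ is independent of }Y.
\]
Here $k$ is any probability measure on $I_b$, the source label law is arbitrary, and the target label law has a density $q\le M$. No smoothness is assumed, and $\mathcal Fk$ may have zeros.

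For integers $K\ge1$, $N\ge16$, $m=KN$ and $n\ge N$, define the minimax excess risk
\begin{equation}\label{eq:R}
R_N=\sup_{|\FF|\le2^K}\ \inf_{\wh f}\ \sup_{(\Prob,\Qrob)\in\mathfrak M}\E\Big[\Loss(\wh f,\Qrob)-\min_{f\in\FF}\Loss(f,\Qrob)\Big].
\end{equation}
The class $\FF$ consists of arbitrary measurable predictors. Like ERM, the learner returns a member $\wh f$ of $\FF$. All our bounds are uniform in $K$ and $n$, which may vary with $N$. If the target sample were labeled, ERM would achieve $O(\sqrt{K/m})=O(N^{-1/2})$. We call this the supervised rate.

The loss enters \eqref{eq:R} only through its \emph{contrasts},
\[
\D=\{\ell(\cdot,v)-\ell(\cdot,v'):\ v,v'\in\mathcal A\}.
\]
We assume either that every contrast is continuous, or that $\mathcal A$ is finite. In the latter case we identify contrasts that agree almost everywhere. The loss has \emph{finite rank} if $\D$ spans a finite dimensional space. We put
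\[
E_j=\sup_{\varphi\in\D}\ \inf_{\deg p\le j}\|\varphi-p\|_{L^1(I_a)} .
\]

\subsection{General Label Spaces}\label{sec:gen}
In our second setting, the label lies in any measurable space $\mathcal Y$, for instance a normed space, and
\[
X=\psi(Y)+Z .
\]
The map $\psi:\mathcal Y\to I_a$ is unknown, and $Z$ is as above. Following \citet{aziz}, we write the importance weight as $d\Qrob_Y/d\Prob_Y=1+\theta$. We assume that $\|\theta\|\le\theta_{\max}$ in a separable RKHS $\mathcal H$ on $\mathcal Y$, whose kernel $\kappa'$ is bounded by one. Let $\kappa$ be the kernel of $H^s(\R^d)$, with $s>d/2$ an integer. Then
\[
\T\theta=\mu_\Qrob-\mu_\Prob,\qquad\text{where }\ \T=\E_\Prob[\kappa_X\otimes\kappa'_Y],\quad\mu_\Prob=\E_\Prob[\kappa_X],\quad\mu_\Qrob=\E_\Qrob[\kappa_X].
\]

\section{Estimation and Generalization}
We first estimate risks, then give lower bounds, and then combine the two. The last subsection treats the setting of Section~\ref{sec:gen}.

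\subsection{Risk Estimation}
If two label laws differ by $h$, their covariate laws differ by $k*h$. Their comparisons between predictors differ by integrals against $k*(\varphi h)$, with $\varphi\in\D$. We bound the second quantity by the first, without bounding $h$.

\begin{lemma}\label{lem:stab}
Let $k$ be a probability measure on $I_b$. For $h\in L^2(I_a)$ and $t\in\R^d$,
\begin{equation}\label{eq:tilt}
\|k*(e_th)\|_2\le e^{(a+b)|t|}\,\|k*h\|_2 .
\end{equation}
Moreover, if $\sigma>a+b$ and $\Phi$ is bounded and holomorphic on $S_\sigma$, then
\begin{equation}\label{eq:calc}
\|k*(\Phi h)\|_{-s}\le C\,\|\Phi\|_{S_\sigma}\|k*h\|_{-s},\qquad C=C(a,b,d,s,\sigma).
\end{equation}
This holds for $s=0$ and $h\in L^2(I_a)$, and for integers $s>d/2$ and complex measures $h$ on $I_a$.
\end{lemma}
Proof~\ref{pf:stab}. By the Riesz theorem, \eqref{eq:calc} gives a Stein-type identity for every bounded noise. For each $f\in L^2$ there is a $g$ with $\|g\|_2\le C\|\Phi\|_{S_\sigma}\|f\|_2$ and
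\[
\E\,g(y+Z)=\Phi(y)\,\E f(y+Z)\qquad\text{for almost every }y\in I_a .
\]

To use it, fix $v_0\in\mathcal A$ and let $\varphi_v=\ell(\cdot,v)-\ell(\cdot,v_0)$. An \emph{$(\epsilon,H)$-expansion} of the family $(\varphi_v)$ on $S_\sigma$ consists of finitely many holomorphic functions $\Phi_i$, real on $I_a$, and measurable coefficients $c_i:\mathcal A\to[-1,1]$, such that
\[
\sum_i\|\Phi_i\|_{S_\sigma}\le H,\qquad\int_{I_a}\sup_v\Big|\varphi_v(y)-\sum_ic_i(v)\Phi_i(y)\Big|\,dy\le\epsilon .
\]
Given an expansion with $\sigma>a+b$, our learner has three steps.
\begin{enumerate}
\item Let $\wh k$ be the empirical law of the source residuals $x_j-y_j$.
\item For each $f\in\FF$, let $g_f\in L^2(I_{a+b})$ be the solution of least norm to
\begin{equation}\label{eq:gf}
\int g_f\cdot(\wh k*h)=\sum_i\int(c_i\circ f)\cdot\big(\wh k*(\Phi_ih)\big)\qquad\text{for all }h\in L^2(I_a).
\end{equation}
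\item Form $K+1$ blocks of $\lfloor m/(K+1)\rfloor$ target samples. Return an $f$ that minimizes the median of the block averages of $g_f$.
\end{enumerate}
Step 2 is possible because Lemma~\ref{lem:stab} holds for all noise laws, including the discrete law $\wh k$.

\begin{lemma}\label{lem:est}
The expected excess risk of this learner is at most $2M\epsilon+CH\sqrt{M/N}$, where $C=C(a,b,d,\sigma)$.
\end{lemma}
Proof~\ref{pf:est}. The next lemma supplies the expansions.

\begin{lemma}\label{lem:exp}
Let $(\varphi_v)$ be a family of real functions that is bounded in $L^1(I_a)$. The following expansions exist, with errors that are also uniform on $I_a$.
\begin{enumerate}
\item[(i)] Suppose the family is holomorphic and locally bounded on $S_{a+b}$. For each $\eta>0$ there are $\sigma>a+b$ and $C_\eta$ such that it has an $(\epsilon,C_\eta\epsilon^{-\eta})$-expansion on $S_\sigma$ for all small $\epsilon$.
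\item[(ii)] A family of polynomials of degree at most a fixed $r$ has an $(\epsilon,C(\log\log\frac1\epsilon)^r)$-expansion on $S_{2(a+b)}$ for all small $\epsilon$.
\item[(iii)] A family of polynomials of degree at most $j$ has a $(Ce^{-j},Ce^{Cj})$-expansion on $S_{2(a+b)}$, with $C$ independent of $j$.
\end{enumerate}
\end{lemma}
Proof~\ref{pf:exp}.

\subsection{Lower Bounds}
Noise laws and label densities are positive. By storing phases in fine oscillations, we can nevertheless use complex ones in a lower bound.

\begin{lemma}\label{lem:embed}
Let $b'<b$. There is a constant $C$ with the following property. For every $\varphi\in\D$, every complex measure $\alpha$ on $I_{b'}$ with $\alpha(\R^d)=1$, and every bounded complex function $h$ on $I_a$,
\[
\Big|\int\varphi h\Big|\le C\,R_N\Big(\|\alpha\|\,\|h\|_\infty+\sqrt N\,\|\alpha*h\|_2\Big).
\]
\end{lemma}
Proof~\ref{pf:embed}. The hard instances have a known noise law, uniform source labels, and importance weights in $[1/3,2]$. Taking $\alpha=\delta_0$ shows that $R_N\ge cN^{-1/2}$ unless all contrasts vanish. Other choices give the next two lemmas.

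\begin{lemma}\label{lem:poly}
For every loss, $R_N\ge cE_j$ whenever $j\ge C\log N$. If some contrast is a nonzero polynomial of degree $r$, then $R_N\ge c(\log\log N)^r/\sqrt N$.
\end{lemma}
Proof~\ref{pf:poly}.

\begin{lemma}\label{lem:cont}
If $R_N\le N^{-1/2+o(1)}$, then $\D$ extends to a locally bounded family of holomorphic functions on $S_{a+b}$. If $R_N=O(N^{-1/2})$, this family is bounded on $S_\sigma$ for every $\sigma<a+b$.
\end{lemma}
Proof~\ref{pf:cont}.

\subsection{Generalization}

\begin{theorem}[Classification of losses]\label{thm:main}
In the setting of Section~\ref{sec:add}, the following hold.
\begin{enumerate}
\item[(1)] $R_N\le N^{-1/2+o(1)}$ if and only if $\D$ extends to a locally bounded family of holomorphic functions on $S_{a+b}$.
\item[(2)] If $R_N=O(N^{-1/2})$, this family is bounded on $S_\sigma$ for every $\sigma<a+b$. Conversely, $R_N=O(N^{-1/2})$ if the loss has finite rank and its contrasts extend to bounded holomorphic functions on $S_\sigma$ for some $\sigma>a+b$.
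\item[(3)] If the contrasts are polynomials, not all zero, of largest degree $r$, then
\[
R_N\asymp\frac{(\log\log N)^r}{\sqrt N}.
\]
\item[(4)] $R_N=O(N^{-\gamma})$ for some $\gamma>0$ if and only if $\D$ extends to a bounded family of holomorphic functions on some complex neighborhood of $I_a$. Moreover, every loss of finite rank satisfies
\[
cE_{\lceil C\log N\rceil}\le R_N\le C\big(E_{\lfloor c\log N\rfloor}+N^{-c}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (1) and (3) follow from Lemma~\ref{lem:est} and Lemma~\ref{lem:exp}(i),(ii), with $\epsilon$ of order $1/N$. In (2), a basis of the span of $\D$ gives a $(0,C)$-expansion. The other directions are Lemmas~\ref{lem:poly} and~\ref{lem:cont}.

For (4), suppose that polynomials $p_v$ of degree at most $j$ satisfy $\int\sup_v|\varphi_v-p_v|\le\epsilon_j\le C$. Lemmas~\ref{lem:est} and~\ref{lem:exp}(iii) give
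\[
R_N\le C\big(\epsilon_j+e^{-j}+e^{Cj}/\sqrt N\big),
\]
and we take $j=\lfloor c\log N\rfloor$ with $c$ small. In finite rank, approximating a basis chosen from $\D$ gives $\epsilon_j\le CE_j$. We now use the two directions of Bernstein's classical approximation theorem. A bounded holomorphic family near $I_a$ has uniformly geometrically decaying Legendre coefficients, so $\epsilon_j\le Ce^{-cj}$. Conversely, a polynomial rate forces $E_j\le Ce^{-cj}$ by Lemma~\ref{lem:poly}. The Legendre coefficients then decay geometrically, uniformly over $\D$, and the series converge boundedly in a complex neighborhood of $I_a$.
\end{proof}

\begin{remark}[Scope]
The lower bounds concern the worst noise law and the worst class, for learners that return a member of the class. Particular noise laws or classes can be easier. The constants depend on $d$, and we make no claim about the cost of solving \eqref{eq:gf}.
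\end{remark}

\subsection{Importance Weighted ERM}
We turn to Section~\ref{sec:gen}, where the residuals are not observed. Form the empirical versions $\wh\T,\wh\mu_\Prob,\wh\mu_\Qrob$ from half of the source sample and from the target sample. The regularized estimator of \citet{aziz}, applied to the covariate itself, is
\begin{equation}\label{eq:E4}
\wh\theta\in\argmin_{\theta'\in\mathcal H}\ \|\wh\T\theta'-\wh\mu_\Qrob+\wh\mu_\Prob\|+\Delta\|\theta'\|,\qquad\Delta=C_1\sqrt{\frac{\log(8/\delta)}{\min(n,m)}},
\end{equation}
where $C_1=C_1(d,s)$ is large enough. Let $\wh f$ minimize over $\FF$ the empirical risk with weights $1+\wh\theta$ on the other half of the source sample. The class $\FF$ may now be infinite.

\begin{theorem}[Generalization without an inverse operator]\label{thm:erm}
Suppose that
\[
\ell(y,v)-\ell(y,v_0)=\sum_{i=1}^pc_i(v)\,\varphi_i(\psi(y))
\]
with $\varphi_i$ continuous on $I_a$. Suppose also that each $c_i\circ f$, $f\in\FF$, agrees on $I_{a+b}$ with a function of $H^s$ norm at most $B$. Let $\sigma>a+b$ and $\Delta\le1$. With probability at least $1-\delta$,
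\[
\Loss(\wh f,\Qrob)-\inf_{f\in\FF}\Loss(f,\Qrob)\le CB(1+\theta_{\max})\sum_{i=1}^p\inf_\Phi\Big\{\sup_{I_a}|\varphi_i-\Phi|+\Delta\|\Phi\|_{S_\sigma}\Big\},
\]
where $\Phi$ ranges over holomorphic functions on $S_\sigma$ and $C=C(a,b,d,s,\sigma,p)$.
\end{theorem}
Proof~\ref{pf:erm}. By Lemma~\ref{lem:exp}, for a suitable $\sigma$ the sum is $O(\Delta^{1-\eta})$, $O(\Delta)$, $O(\Delta(\log\log\frac1\Delta)^r)$ or $O(\Delta^\gamma)$ when the $\varphi_i$ satisfy the sufficient condition in part (1), (2), (3) or (4) of Theorem~\ref{thm:main}, respectively. The algorithm is the same in all four cases, and it uses neither $\psi$ nor the $\varphi_i$.

\begin{remark}[Comparison with \citet{aziz} and \citet{liu}]
Take bounded vector labels, the squared loss, and $X=AY+Z$ with an unknown injective matrix $A$. Let the coordinates of the predictors range over a ball of $H^s$, which is an algebra. The $\varphi_i$ are then affine. For $n=m$, Theorem~\ref{thm:erm} gives excess risk $O(\log\log n/\sqrt n)$, uniformly over all noise laws on $I_b$. The bound of \citet{aziz} is infinite when $\dim\mathcal H=\infty$. That of \citet{liu} requires the weight to lie in the range of a power of $\T^*\T$, a condition that depends on the noise.
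\end{remark}

\section{Examples}
Table~\ref{tab} applies Theorem~\ref{thm:main} with $d=1$. Predictions lie in $[-a,a]$, except in the last row, where they are signs. The log-cosh contrasts are analytic near the real line but singular at $v\pm\ii\pi/2$, which lies in the tube for every $b>0$. The last row uses the classical estimate $E_j\asymp1/j$ for a step function.

\begin{table}[h]
\centering
\caption{Minimax excess risk without target labels}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Loss} & $\ell(y,v)$ & $R_N$\\
\midrule
linear-exponential & $e^{v-y}-(v-y)-1$ & $\asymp N^{-1/2}$\\
squared & $(y-v)^2$ & $\asymp N^{-1/2}\log\log N$\\
quartic & $(y-v)^4$ & $\asymp N^{-1/2}(\log\log N)^3$\\
log-cosh & $\log\cosh(y-v)$ & polynomial, but not $N^{-1/2+o(1)}$\\
absolute & $|y-v|$ & not polynomial\\
threshold & $\mathbf 1\{\operatorname{sign}y\ne v\}$ & $\asymp1/\log N$\\
\bottomrule
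\end{tabular}
\end{table}

The width of the tube also matters. Let $Y\in[1,2]$ and $X=Y^2+Z$ with $|Z|\le b$, and predict $Y$ under the squared loss. In terms of the centered label $y'=y^2-5/2\in[-3/2,3/2]$, the contrasts are affine in $\sqrt{y'+5/2}$. Hence the supervised exponent is attainable if and only if $b\le1$.

\section{Related Works}
Label shift is the natural model for anticausal prediction \citep{scholkopf}. For categorical labels, \citet{lipton} and \citet{rlls} give guarantees in terms of the smallest singular value of a confusion matrix. For continuous labels, \citet{zhang} match kernel mean embeddings, and \citet{aziz} analyzes \eqref{eq:E4}, building on \citet{pires}. We reuse the residual bound from that analysis. \citet{kim} prove consistency of Tikhonov weights. \citet{liu} obtain optimal weight rates under source conditions and propagate them to regression. \citet{lee} estimate finite dimensional target parameters without estimating the weights.

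Outside label shift, the closest results are in empirical Bayes. For known Gaussian noise, \citet{chen} give sharp bounds on the regret in terms of the distance between marginals. For the Gaussian and Poisson models, \citet{kang} find a hierarchy of rates for polynomial, analytic and H\"older functions of the latent variable, and explain it by polynomial approximation. Part (4) of Theorem~\ref{thm:main} follows the same principle. Its lower bound uses the familiar duality between approximation and moment matching \citep{lepski}. Those works measure regret against the Bayes rule for one known channel, so their rates are not directly comparable with \eqref{eq:R}. We know of no earlier form of the tube criterion or of the iterated logarithm. Unbiased risk estimation goes back to \citet{stein}. \citet{raphan} and \citet{torres} derive related identities for many known channels, in the additive case by dividing by the characteristic function of the noise. Lemma~\ref{lem:stab} needs no such division and is uniform in the noise.

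Several tools in the proofs are classical. The reflection identity behind \eqref{eq:tilt} appears in proofs of the Titchmarsh convolution theorem \citep[Section 4.3]{hormander}. The step from \eqref{eq:tilt} to \eqref{eq:calc} is a form of the functional calculus of \citet{boyadzhiev} for groups on Hilbert space, and we prove it by transference, in the spirit of \citet{haase}. Averaging a complex measure whose mean lies outside its support is the standard mechanism of superoscillation \citep{berry}.

\section{Conclusion}
For additive bounded noise, we characterized the losses for which unlabeled target data give the supervised exponent, and we found the exact rate for every loss with polynomial contrasts. We also showed that regularized importance weighting generalizes at these rates without any control of the inverse operator.

Three questions remain open. We have not determined the exact exponent for an analytic loss with a singularity inside the tube. We have not settled the boundary case $\sigma=a+b$ in Theorem~\ref{thm:main}(2). Finally, it would be useful to know what replaces the tube when the noise depends on the label.

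\begin{thebibliography}{99}
\bibitem[Azizzadenesheli(2020)]{aziz} K.~Azizzadenesheli. Importance weight estimation and generalization in domain adaptation under label shift. arXiv:2011.14251, 2020.
\bibitem[Azizzadenesheli et~al.(2019)]{rlls} K.~Azizzadenesheli, A.~Liu, F.~Yang, and A.~Anandkumar. Regularized learning for domain adaptation under label shifts. In \emph{ICLR}, 2019.
\bibitem[Berry and Popescu(2006)]{berry} M.~V. Berry and S.~Popescu. Evolution of quantum superoscillations and optical superresolution without evanescent waves. \emph{J. Phys. A}, 39, 2006.
\bibitem[Borwein and Erd\'elyi(1995)]{borwein} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem[Boyadzhiev and deLaubenfels(1994)]{boyadzhiev} K.~Boyadzhiev and R.~deLaubenfels. Spectral theorem for unbounded strongly continuous groups on a Hilbert space. \emph{Proc. Amer. Math. Soc.}, 120, 1994.
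\bibitem[Chen and Wu(2026)]{chen} J.~Chen and Y.~Wu. Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
\bibitem[Haase(2009)]{haase} M.~Haase. A transference principle for general groups and functional calculus on UMD spaces. \emph{Math. Ann.}, 345, 2009.
\bibitem[H\"ormander(1990)]{hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
\bibitem[Kang et~al.(2026)]{kang} B.~Kang, Y.~Polyanskiy, and A.~Teh. Function estimation in the empirical Bayes setting. arXiv:2601.18689, 2026.
\bibitem[Kim et~al.(2024)]{kim} H.~Kim, X.~Zhang, J.~Zhao, and Q.~Tian. ReTaSA: A nonparametric functional estimation approach for addressing continuous target shift. In \emph{ICLR}, 2024.
\bibitem[Lee et~al.(2023)]{lee} S.~Lee, Y.~Ma, and J.~Zhao. Doubly flexible estimation under label shift. arXiv:2307.04250, 2023.
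\bibitem[Lepski et~al.(1999)]{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Lipton et~al.(2018)]{lipton} Z.~C. Lipton, Y.-X. Wang, and A.~Smola. Detecting and correcting for label shift with black box predictors. In \emph{ICML}, 2018.
\bibitem[Liu and Guo(2026)]{liu} R.-R. Liu and Z.-C. Guo. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.
\bibitem[Pinelis(1992)]{pinelis} I.~Pinelis. An approach to inequalities for the distributions of infinite-dimensional martingales. In \emph{Probability in Banach Spaces, 8}, 1992.
\bibitem[Pires and Szepesv\'ari(2012)]{pires} B.~\'A. Pires and C.~Szepesv\'ari. Statistical linear estimation with penalized estimators: an application to reinforcement learning. In \emph{ICML}, 2012.
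\bibitem[Raphan and Simoncelli(2011)]{raphan} M.~Raphan and E.~P. Simoncelli. Least squares estimation without priors or supervision. \emph{Neural Computation}, 23, 2011.
\bibitem[Sch\"olkopf et~al.(2012)]{scholkopf} B.~Sch\"olkopf, D.~Janzing, J.~Peters, E.~Sgouritsa, K.~Zhang, and J.~Mooij. On causal and anticausal learning. In \emph{ICML}, 2012.
\bibitem[Stein(1981)]{stein} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Torres(2026)]{torres} S.~Torres. Tweedie calculus. arXiv:2604.14486, 2026.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Zhang et~al.(2013)]{zhang} K.~Zhang, B.~Sch\"olkopf, K.~Muandet, and Z.~Wang. Domain adaptation under target and conditional shift. In \emph{ICML}, 2013.
\end{thebibliography}

\appendix
\begin{center}{\huge Appendix}\end{center}

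\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{pf:stab}
Let $\tilde\mu$ be the reflection of a real measure $\mu$ through the origin. Since $|\mathcal F\tilde\mu|=|\mathcal F\mu|$, we have $\|\mu*h\|_{-s}=\|\tilde\mu*h\|_{-s}$. The reflection of $e_{-t}k$ is $e_t\tilde k$. Let $w(t)$ bound the norm of multiplication by $e_t$ on elements of $H^{-s}$ supported in $I_{a+b}$. Then
\begin{align*}
\|k*(e_{2t}h)\|_{-s}&=\big\|e_t\,[(e_{-t}k)*(e_th)]\big\|_{-s}\le w(t)\,\|(e_{-t}k)*(e_th)\|_{-s}\\
&=w(t)\,\|(e_t\tilde k)*(e_th)\|_{-s}=w(t)\,\|e_t\,(\tilde k*h)\|_{-s}\le w(t)^2\,\|k*h\|_{-s}.
\end{align*}
For $s=0$ we can take $w(t)=e^{(a+b)|t|}$, which proves \eqref{eq:tilt}.

Now fix $a+b<\sigma_0<\sigma_1<\sigma$. Take a smooth cutoff $\chi$ that equals one near $I_{a+b}$ and is supported in the interior of $I_{\sigma_0}$. We may take $w(t)=C\|\chi e_t\|_{C^s}\le Ce^{\sigma_0|t|}$. So for both kinds of $s$,
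\begin{equation}\label{eq:group}
\|k*(e_th)\|_{-s}\le Ce^{\sigma_0|t|}\|k*h\|_{-s}.
\end{equation}

It suffices to prove \eqref{eq:calc} for $\Phi(\zeta)e^{\epsilon\zeta\cdot\zeta}$ and let $\epsilon\downarrow0$. We may thus assume that $\Phi$ has Gaussian decay in the imaginary directions. Fourier inversion and a shift of contour give
\[
\Phi(\zeta)=\int e^{t\cdot\zeta}\nu(t)\,dt\quad\text{on }S_\sigma,\qquad\nu(t)=O(e^{-\sigma'|t|})\quad\text{for all }\sigma'<\sigma .
\]
Put $u(t)=k*(e_th)$ and $V(t)=k*(e_t\Phi h)$, so that $V(t)=\int\nu(t')u(t+t')\,dt'$ in $H^{-s}$. For $o\in\{\pm1\}^d$, let $u_o$ be the restriction of $u$ to the orthant where $o\cdot t=|t|$. Let $V_o$ be the corresponding part of $V$.

The function $e^{-\sigma_1o\cdot t}V_o(t)$ is obtained from $e^{-\sigma_1o\cdot t}u_o(t)$ by the Fourier multiplier $\Phi(\sigma_1o+\ii\xi)$. Plancherel's theorem for Hilbert space valued functions and \eqref{eq:group} give
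\[
\int e^{-2\sigma_1o\cdot t}\|V_o(t)\|_{-s}^2\,dt\le\|\Phi\|_{S_\sigma}^2\int e^{-2\sigma_1|t|}\|u(t)\|_{-s}^2\,dt\le C\|\Phi\|_{S_\sigma}^2\|k*h\|_{-s}^2 .
\]
Summing over $o$ gives a bound of the same form for $\int_{I_1}\|V(t)\|_{-s}^2\,dt$. Finally, \eqref{eq:group}, applied to $e_t\Phi h$ and $-t$, shows that $\|k*(\Phi h)\|_{-s}\le C\|V(t)\|_{-s}$ for all $t\in I_1$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{pf:est}
Denote the right side of \eqref{eq:gf} by $\Lambda_f(\wh k,h)$. By Cauchy--Schwarz on $I_{a+b}$ and \eqref{eq:calc}, we have $|\Lambda_f(\wh k,h)|\le CH\|\wh k*h\|_2$. The Riesz theorem shows that $g_f$ exists and that $\|g_f\|_2\le CH$.

The definition of an expansion gives
\[
\big|\Lambda_f(k,q)-\Loss(f,\Qrob)+\E_\Qrob\,\ell(Y,v_0)\big|\le M\epsilon .
\]
Given the source sample,
\[
\E_\Qrob\,g_f(X)-\Lambda_f(k,q)=\int g_f\cdot\big((k-\wh k)*q\big)+\Lambda_f(\wh k,q)-\Lambda_f(k,q).
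\]
Uniformly in $f$, the absolute value of this is at most
\[
CH\|(k-\wh k)*q\|_2+C\sum_i\|(k-\wh k)*(\Phi_iq)\|_2 .
\]
For fixed $h$, the function $\wh k*h$ is an average of $n$ independent translates of $h$. Hence $\E\|(k-\wh k)*h\|_2^2\le\|h\|_2^2/n$. As $\|q\|_2^2\le M$, the last display has expectation at most $CH\sqrt{M/n}$.

The target covariate has density at most $M$, so $g_f(X)$ has variance at most $CMH^2$. Each block has at least $N/3$ samples. By Chebyshev's inequality, a block average misses its mean by more than $xCH\sqrt{M/N}$ with probability at most $x^{-2}$. The median does so with probability at most $(2/x)^{K+1}$. For $x\ge4$, a union bound over $\FF$ gives probability at most $(4/x)^{K+1}\le(4/x)^2$. The largest deviation therefore has expectation at most $CH\sqrt{M/N}$. The excess risk is at most twice the sum of the three errors. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}\label{pf:exp}
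For $\varsigma>a$, the coordinates $w_i=\tan(\pi\zeta_i/(4\varsigma))$ map $S_\varsigma$ biholomorphically onto the unit polydisc. They map $I_a$ into a closed polydisc of radius $\rho<1$. In each case below, bounds on the coefficients are absorbed into the functions $\Phi_i$.

(i) Take $\varsigma=a+b$ and expand $\varphi_v=\sum_\gamma c_\gamma(v)w^\gamma$. For every $\eta'>0$, Cauchy's estimates give $|c_\gamma(v)|\le C_{\eta'}e^{\eta'|\gamma|}$. If $e^{\eta'}\le\rho^{-1/2}$, truncation at degree $j$ has error at most $C_{\eta'}\rho^{j/3}$ on $I_a$. Since $|\tan(x+\ii y)|\le\max(1,|\tan x|)$, we have $|w_i|\le e^{\eta'}$ on $S_\sigma$ for some $\sigma>a+b$. Thus $H\le C_{\eta'}e^{3\eta'j}$. Take $j=3\log(1/\epsilon)/\log(1/\rho)+O_{\eta'}(1)$, with $\eta'$ small in terms of $\eta$.

(ii) Take $\varsigma=2(a+b)$. Each coordinate satisfies
\[
\zeta_i=\frac{4\varsigma}\pi\sum_{l\ge0}\frac{(-1)^lw_i^{2l+1}}{2l+1}.
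\]
The sum of the first $j\ge2$ terms is bounded by $C\log j$ on $S_\varsigma$, and it is within $C\rho^j$ of $\zeta_i$ on $I_a$. Substitute these sums into the monomials of degree at most $r$, with $j$ of order $\log(1/\epsilon)$. The monomial coefficients of $\varphi_v$ are uniformly bounded, which proves the claim.

(iii) Take $\varsigma=2(a+b)$ and $\rho<\rho_1<1$. By its Legendre expansion, a polynomial of degree at most $j$ with bounded $L^1(I_a)$ norm is bounded by $Ce^{Cj}$ on any fixed compact subset of $\Comp^d$. Hence $|c_\gamma(v)|\le Ce^{Cj}\rho_1^{-|\gamma|}$. Truncating at a large constant multiple of $j$ gives the expansion. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}\label{pf:embed}
Assume $h\ne0$. Write $\alpha=\sum_{l=0}^3\ii^l\alpha_l$ with $\alpha_l\ge0$ and $\sum_l\|\alpha_l\|\le2\|\alpha\|$. Multiply $h$ by
\[
\frac{c_0\|\alpha\|}{\|\alpha\|\|h\|_\infty+\sqrt N\|\alpha*h\|_2}
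\]
and divide $\alpha$ by $4\|\alpha\|$, where the constant $c_0\le1/2$ is chosen below. After this rescaling,
\[
\sum_l\|\alpha_l\|\le\tfrac12,\qquad|h|\le\tfrac12,\qquad\|\alpha*h\|_2\le c_0/\sqrt N,
\]
and we must show that $R_N\ge c|G|$ for $G=\alpha(\R^d)\int\varphi h$. Multiplying $h$ by a phase, we may assume $(1-\ii)G\ge0$.

\paragraph{The instances.} We use a scale $\tau$ that tends to zero with everything else fixed. For $1\le j\le K$, let cell $j$ be the set of $y\in\R^d$ for which the fractional part of $y_1/\tau$ lies in $[\frac{j-1}K,\frac jK)$. For $u\in\{\pm1\}^K$, set
\[
\chi_u(y)=u_j\,\ii^{\lfloor y_1/\tau\rfloor}\qquad\text{on cell }j .
\]
Obtain $\alpha_l^\tau$ from $\alpha_l$ by rounding the first coordinate to the set $\tau(4\mathbb Z-l)$. With $q_0=(2a)^{-d}$, define
\[
k=\sum_l\alpha_l^\tau+\Big(1-\sum_l\|\alpha_l\|\Big)U_b,\qquad q_u\propto q_0\big(1+\Re(\chi_uh)\big)\quad\text{on }I_a .
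\]
Let the source labels be uniform. The law of the source sample does not depend on $u$.

We use the following averaging fact. If $\chi$ is bounded and periodic on $\R$ and $g\in L^1(\R^d)$, then $\int\chi((y_1+z)/\tau)g(y)\,dy$ tends to the average of $\chi$ times $\int g$, uniformly in $z$. This is clear for indicators of boxes, and it follows in general by approximation. In particular, the normalizing constant of $q_u$ tends to one. For small $\tau$, we thus have $q_0/3\le q_u\le2q_0$, the law $k$ is supported in $I_b$, and the instances belong to $\mathfrak M$.

For $z$ in the support of $\alpha_l^\tau$, we have $\chi_u(x-z)=\ii^l\chi_u(x)$. So for every bounded $g$ on $I_a$,
\[
\sum_l\alpha_l^\tau*(\chi_ug)=\chi_u\sum_l\ii^l\,\alpha_l^\tau*g .
\]
Translations are continuous in $L^1$. Also $U_b*(\chi_ug)\to0$ in $L^1$, by averaging and dominated convergence. Therefore
\begin{equation}\label{eq:mod}
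k*\Re(\chi_ug)=\Re\big(\chi_u\cdot(\alpha*g)\big)+o(1)\qquad\text{in }L^1 .
\end{equation}

\paragraph{Neighboring instances are close.} The uniform part of $k$ ensures that $p_u=k*q_u\ge c$ on $I_{a+b'}$, which contains the support of $\alpha*h$. Suppose $u$ and $u'$ differ only in coordinate $j$. By \eqref{eq:mod}, $p_u-p_{u'}=D+o(1)$ in $L^1$, where $D$ vanishes off cell $j$ and $|D|\le2q_0|\alpha*h|$. Pointwise,
\[
(\sqrt{p_u}-\sqrt{p_{u'}})^2\le\min\Big\{|p_u-p_{u'}|,\frac{(p_u-p_{u'})^2}{p_u}\Big\}\le CD^2+2|p_u-p_{u'}-D| .
\]
By averaging, the squared Hellinger distance is at most $C\|\alpha*h\|_2^2/K+o(1)\le Cc_0^2/m+o(1)$. For small $c_0$ and $\tau$, the laws of the two target samples are within total variation distance $1/2$. Assouad's lemma \citep[Theorem 2.12]{tsybakov} then says that every estimator of $u$ has worst-case expected Hamming error at least $K/4$.

\paragraph{The predictors.} Write $\varphi=\ell(\cdot,v)-\ell(\cdot,v')$. The function $r_u=\Re((1+\ii)\chi_u)$ takes the values $\pm1$. Let $f_u=v'$ where $r_u=1$, let $f_u=v$ elsewhere, and take $\FF=\{f_u\}$. Up to a term independent of $u'$,
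\[
\Loss(f_{u'},\Qrob_u)=-\frac12\int r_{u'}\cdot\big(k*(\varphi q_u)\big).
\]
The constant part of $q_u$ contributes $o(1)$, since $r_{u'}$ has average zero. For the other part, use \eqref{eq:mod} with $g=\varphi h$ and the identity $2\Re A\,\Re B=\Re(AB)+\Re(\bar AB)$. The averages of $\chi_{u'}\chi_u$ and $\bar\chi_{u'}\chi_u$ are $0$ and $u\cdot u'/K$, and $\int\alpha*(\varphi h)=G$. The right side is therefore
\[
-\frac{q_0|G|}{2\sqrt2}\,\frac{u\cdot u'}K+o(1).
\]
Hence the excess risk of $f_{u'}$ is, up to $o(1)$, the Hamming distance from $u'$ to $u$ times $q_0|G|/(\sqrt2K)$. Letting $\tau\to0$ gives $R_N\ge q_0|G|/(4\sqrt2)$. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{pf:poly}
\paragraph{First claim.} Fix $\varphi\in\D$. By duality, its $L^1$ distance from the polynomials of degree at most $j$ equals $\int\varphi h$ for some $h$ on $I_a$ that is orthogonal to them and satisfies $|h|\le1$. Let $\alpha$ be the law of the average of $j$ independent draws from $U_{b/2}$.

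For $|\xi|\le j/(e^2a)$, Taylor's theorem gives $|\mathcal Fh(\xi)|\le C(a|\xi|)^j/j!\le Ce^{-j}$. For all other $\xi$,
\[
|\mathcal F\alpha(\xi)|=\prod_i\Big|\frac{\sin(b\xi_i/(2j))}{b\xi_i/(2j)}\Big|^j\le e^{-cj}.
\]
Thus $\|\alpha*h\|_2\le Ce^{-cj}$. Lemma~\ref{lem:embed} gives $E_j\le CR_N(1+\sqrt Ne^{-cj})$, as required.

\paragraph{Second claim.} Let $L=2p+1$ and $\varpi=e^{2\pi\ii/L}$, and put
\[
B(w)=\prod_{l=1}^p\frac{w-\varpi^l}{1-\varpi^l},\qquad A(w)=\prod_{l=p+1}^{2p}\frac{w-\varpi^l}{1-\varpi^l}.
\]
Then $AB=(1+w+\dots+w^{L-1})/L$. Let $\beta_p$ and $\alpha_p$ place the coefficients of $w^i$ in $B$ and $A$, respectively, at the point $i/L$. These measures have mass one and live on $[0,1/2]$, and their convolution is a probability measure. Since $\prod_{l\le p}|1-\varpi^l|=\sqrt L$, each has total variation at most $2^p$. The mean of $\beta_p$ is
\begin{equation}\label{eq:lambda}
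\lambda_p=\frac1L\sum_{l=1}^p\frac1{1-\varpi^l}=\frac p{2L}+\frac{\ii}{2L}\sum_{l=1}^p\cot\frac{\pi l}L,\qquad\text{so}\quad\Im\lambda_p\asymp\log L .
\end{equation}

For complex $|t|\le1$, the numbers $x_l=(e^{t/L}-1)/(1-\varpi^l)$, $l\le p$, satisfy $|x_l|\le1/(2l)$. Hence
\[
\log\int e^{tx}\,d\beta_p(x)=\sum_{l=1}^p\log(1+x_l)=\sum_{l=1}^px_l+O(1)=t\lambda_p+O(1).
\]
So the moment generating function is $e^{t\lambda_p}$ times a uniformly bounded holomorphic function that equals one at zero. Cauchy's estimates give $\int x^j\,d\beta_p=\lambda_p^j+O(|\lambda_p|^{j-1})$ for each fixed $j$.

Let $\varphi_r$ be the leading homogeneous part of the given contrast $\varphi$. Choose $z_0\in I_{\min(a,b)}$ with $\varphi_r(z_0)\ne0$. Let $\alpha,\beta$ be the images of $\alpha_p,\beta_p$ under $x\mapsto xz_0$, and let $h$ be the density of $\beta*U_{a/2}$. Smoothing by $U_{a/2}$ preserves the leading part of a polynomial, so
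\[
\int\varphi h=\varphi_r(z_0)\lambda_p^r+O(|\lambda_p|^{r-1}).
\]
Also $\|\alpha\|\|h\|_\infty\le C4^p$ and $\|\alpha*h\|_2\le C$. For large $p$, Lemma~\ref{lem:embed} gives $(\log p)^r\le CR_N(4^p+\sqrt N)$. Take $p=\lfloor\log_4\sqrt N\rfloor$. Small $N$ are covered by $R_N\ge cN^{-1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:cont}}\label{pf:cont}
Call a compactly supported complex measure of mass one a \emph{unit measure}, and write $\mean\beta=\int y\,d\beta\in\Comp^d$. A \emph{cofactor} of a unit measure $\beta$ is a unit measure $\alpha$ with $|\mathcal F\alpha\,\mathcal F\beta|\le1$ on $\R^d$. Let $\beta^{[\rho]}$ be the image of $\beta$ under $y\mapsto\rho y$. Cofactors of dilations and convolutions are obtained by dilating and convolving cofactors.

\paragraph{Step 1: the means fill the tube.} Let $a',b'>0$ and $c'=a'+b'$. We claim that every $\lambda\in S_{c'}$ is the mean of a finitely supported unit measure on $I_{a'}$ that has a cofactor on $I_{b'}$.

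By taking products, we may assume $d=1$. The set of such means is convex, as the measures $\beta_1^{[\rho]}*\beta_2^{[1-\rho]}$ show. It is invariant under negation and conjugation. By \eqref{eq:lambda} and a fixed dilation, it has points with arbitrarily large imaginary part, so it contains $\ii\R$. It remains to find points of the set that tend to $c'$.

For large $L$, let $\varpi=e^{2\pi\ii/L}$, $\rho=1-L^{-1/2}$ and $p=\lfloor a'L/(2c')\rfloor$. Consider
\[
\sum_{i=0}^{L-1}\rho^{L-1-i}w^i=\prod_{l=1}^{L-1}(w-\rho\varpi^l).
\]
Let $B$ be the product of the factors with $l\equiv\pm1,\dots,\pm p \pmod L$, and let $A$ be the product of the others. Normalize both to equal one at $w=1$. Place their coefficients on centered grids of spacing $\tau=2c'/(L+c'/b')$, to get unit measures $\beta$ and $\alpha$. Since $\deg B\le a'L/c'$ and $\deg A\le b'L/c'+1$, they live on $I_{a'}$ and $I_{b'}$.

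The convolution $\alpha*\beta$ is a truncated geometric probability law, so $\alpha$ is a cofactor of $\beta$. The mean of this law is within $\tau\rho/(1-\rho)=O(L^{-1/2})$ of its right endpoint $(L-1)\tau/2$, which tends to $c'$. The roots $\zeta$ of $A$ are symmetric under conjugation and stay a fixed distance from $1$. Therefore
\[
\mean\alpha=\frac\tau2\sum_\zeta\frac{1+\zeta}{1-\zeta}=\frac\tau2\sum_\zeta\frac{1-\rho^2}{|1-\zeta|^2}=O(L^{-1/2}).
\]
Thus $\mean\beta\to c'$, and the claim follows.

\paragraph{Step 2: a connected open family of measures.} Fix $a'<a$, $b'<b''<b$ and $\lambda\in S_{a'+b'}$. Let $\beta$ be a measure with mean $\lambda$ from Step 1. The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ shows that
\begin{equation}\label{eq:damp}
|\mathcal F\mu(\xi)|^2\le1+\tfrac13\rho^2\|\xi\|_\infty^2\ \text{ for all }\xi\quad\Longrightarrow\quad|\mathcal F(\mu*U_\rho)|\le1 .
\end{equation}

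For $x\in[0,1]$, let $\nu_x=(1-x)\delta_0+x\beta$. The unit measure $\nu_x*\bar\nu_x$ is real. The squared modulus of its Fourier transform is therefore even, equals one at zero, and has second derivatives bounded uniformly in $x$. By \eqref{eq:damp}, $\bar\nu_x*U_D$ is a cofactor of $\nu_x$ for some fixed $D$. Choose an integer $P$ with $b'+(a'+D)/P<b''$, and define
\[
\beta_t=(\beta^{*l}*\nu_x)^{[1/P]}\qquad\text{for }t=\frac{l+x}P,\quad l=0,\dots,P-1 .
\]
This is a continuous path of unit measures on one finite set $\Sigma\subset I_{a'}$, with $\beta_0=\delta_0$ and $\mean\beta_t=t\lambda$. Enlarge $\Sigma$ to contain the vertices of $I_{a'}$.

In the complex affine space of unit measures on $\Sigma$, let $\mathcal U$ be the set of those that have a cofactor supported in the interior of $I_{b''}$. By the choice of $P$, it contains the path. It also contains the simplex $\Pi$ of probability measures on $\Sigma$, which have the cofactor $\delta_0$.

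The set $\mathcal U$ is open. To see this, let $\beta^\circ\in\mathcal U$ have a cofactor $\alpha$ on $I_{b''-3\rho}$. For $\beta'$ near $\beta^\circ$, put $z=\mean\beta^\circ-\mean\beta'$ and
\[
\gamma=\delta_0+\sum_{i=1}^d\frac{z_i}{2\rho}\big(\delta_{\rho\mathbf e_i}-\delta_{-\rho\mathbf e_i}\big),
\]
where the $\mathbf e_i$ are the coordinate vectors. The measures $\mu'=\alpha*\beta'*\gamma$ and $\mu=\alpha*\beta^\circ$ have the same mass and mean, and $\|\mu'-\mu\|\to0$ as $\beta'\to\beta^\circ$. So $|\mathcal F\mu'|^2-|\mathcal F\mu|^2$ vanishes at zero together with its gradient, and its second derivatives tend to zero uniformly. By \eqref{eq:damp}, $\alpha*\gamma*U_\rho$ is a cofactor of $\beta'$ when $\beta'$ is close enough to $\beta^\circ$. Its total variation is then at most $2\|\alpha\|$.

By compactness, there are a connected open set $W\subset\mathcal U$, containing $\Pi$ and the path, and a constant $C_0\ge2$ with the following property. Each $\beta\in W$ has a cofactor $\alpha$ on $I_{b''}$ with $\|\alpha\|\|\beta\|\le e^{C_0}$.

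\paragraph{Step 3: a fast rate bounds complex sample means.} Let $\epsilon=a-a'$, and let $g$ be a fixed bounded function on $[0,\epsilon]^d$. For $\varphi\in\D$, set $\varphi_g(y)=\int\varphi(y+x)g(x)\,dx$ on $I_{a'}$. For $J\ge1$, define
\[
T_J(\beta)=\int\varphi_g\,d(\beta^{*J})^{[1/J]} .
\]
This is a polynomial in $\beta$. For $\beta\in W$, apply Lemma~\ref{lem:embed} to the measure $(\alpha^{*J})^{[1/J]}$ and the function $h=g*(\beta^{*J})^{[1/J]}$. Their convolution has $L^2$ norm at most $\|g\|_2$. Taking $N=\lceil e^{2C_0J}\rceil$, we get
\begin{equation}\label{eq:TJ}
\sup_W|T_J|\le CR_N\big(e^{C_0J}+\sqrt N\big)\le2C\sqrt NR_N .
\end{equation}
Here $C$ does not depend on $\lambda$ or $\varphi$. By hypothesis, the right side is at most $e^{o(J)}$. All estimates below are also uniform in $\varphi$.

\paragraph{Step 4: extrapolation.} On $\Pi$, the law of large numbers gives $T_J\to\varphi_g\circ\mean$. We make this convergence geometric by Richardson extrapolation. We claim that for $J/j$ large there are real numbers $w_1,\dots,w_J$ such that
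\begin{equation}\label{eq:rich}
\sum_iw_iQ(1/i)=Q(0)\quad\text{if }\deg Q\le j,\qquad\sum_i|w_i|\le\exp\big(Cj(j/J)^{1/4}\big).
\end{equation}
By Hahn--Banach, it suffices to bound $|Q(0)|$ for real $Q$ with $|Q(1/i)|\le1$ for all $i\le J$. Let $i_0=\lceil\sqrt{jJ}\rceil$. The subset of $[0,1/i_0]$ where $|Q|>1$ has at most $2j+1$ components. Each lies in $[0,1/J]$ or in a gap between nodes, of length at most $i_0^{-2}$. Its relative measure is thus at most
\[
i_0/J+(2j+1)/i_0=O(\sqrt{j/J}).
\]
The Remez inequality \citep[Section 5.1]{borwein} states that a polynomial of degree $j$, bounded by one on an interval outside a set of relative measure $\eta\le1/2$, is bounded by $e^{Cj\sqrt\eta}$ on the whole interval. This proves \eqref{eq:rich}.

Let $\Psi_j=\sum_{i\le J(j)}w_iT_i$, where $J(j)/j\to\infty$. If this divergence is slow enough, \eqref{eq:TJ} and \eqref{eq:rich} give $\sup_W|\Psi_j|\le e^{o(j)}$.

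Now let $\beta\in\Pi$, and let $p$ be a polynomial of degree at most $j$. The cumulants of order $l$ of an average of $i$ independent draws scale as $i^{1-l}$. Hence $\int p\,d(\beta^{*i})^{[1/i]}$ is a polynomial in $1/i$, of degree at most $j$, with constant term $p(\mean\beta)$. By Lemma~\ref{lem:poly} and the hypothesis, $E_j\le Ce^{-cj}$. So $\varphi_g$ is uniformly within $Ce^{-cj}$ of such a polynomial $p$. With \eqref{eq:rich}, this gives
\[
\sup_\Pi|\Psi_j-\varphi_g\circ\mean|\le e^{-cj+o(j)} .
\]

For each compact $W'\subset W$, there is a $\vartheta>0$ such that all bounded holomorphic $F$ on $W$ satisfy
\[
\sup_{W'}|F|\le\big(\sup_\Pi|F|\big)^\vartheta\big(\sup_W|F|\big)^{1-\vartheta}.
\]
This is the two-constants theorem. Indeed, $\Pi$ contains a real cube in affine coordinates, so we can apply the one-variable theorem in each coordinate, and then the three-circles theorem along a chain of balls. Taking $F=\Psi_{j+1}-\Psi_j$ shows that $\Psi_j$ converges locally uniformly on $W$. The limit $\Psi$ is holomorphic, equals $\varphi_g\circ\mean$ on $\Pi$, and is locally bounded uniformly in $\varphi$.

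If $R_N=O(N^{-1/2})$, then \eqref{eq:TJ} bounds every $T_J$ on $W$ by a constant $C'$ independent of $\lambda$. As $T_J\to\Psi$ on the uniqueness set $\Pi$, Vitali's theorem gives $|\Psi|\le C'$ on $W$.

\paragraph{Step 5: continuation.} Since $E_j\le Ce^{-cj}$, the Legendre series of $\varphi$ converges in a complex neighborhood of $I_a$. So $\varphi_g$ is holomorphic near $I_{a'}$. By the identity theorem, $\Psi=\varphi_g\circ\mean$ in a complex neighborhood of $\delta_0$. The derivatives of $\Psi$ in directions that preserve the mean vanish there, and hence on all of $W$.

The mean map is affine and onto $\Comp^d$. So on every ball in $W$, the function $\Psi$ is a holomorphic function of the mean. Along the path $\beta_t$, these functions continue $\varphi_g$ analytically along the segment $[0,\lambda]$. This holds for every $\lambda$ in the star-shaped domain $S_{a'+b'}$. Hence $\varphi_g$ extends holomorphically to that domain, with local bounds uniform in $\varphi$. Under the stronger hypothesis, the extension is bounded by $C'$.

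It remains to remove $g$. For $d=1$, take $g_0(x)=1$ and $g_1(x)=\epsilon-x$ on $[0,\epsilon]$. Integration by parts gives $\epsilon\varphi=\varphi_{g_0}-\varphi_{g_1}'$. Applying this in each coordinate expresses $\varphi$ through derivatives of $2^d$ functions $\varphi_g$. By Cauchy's estimates, $\D$ is holomorphic and locally bounded on $S_{a'+b'}$. Under the stronger hypothesis, it is bounded on every smaller tube. Let $a'\uparrow a$ and $b'\uparrow b$. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}\label{pf:erm}
An average of $n$ independent centered Hilbert space variables of norm at most one has norm at most $\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta$ \citep{pinelis}. So with probability at least $1-3\delta/4$, each of $\wh\T,\wh\mu_\Prob,\wh\mu_\Qrob$ is within $\Delta$ of its expectation. On this event, comparing the objective \eqref{eq:E4} at $\wh\theta$ and at $\theta$ gives
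\[
\|\wh\T\wh\theta-\wh\mu_\Qrob+\wh\mu_\Prob\|+\Delta\|\wh\theta\|\le2\Delta(1+\theta_{\max}).
\]
It follows that $\|\wh\theta\|\le2(1+\theta_{\max})$ and $\|\T(\wh\theta-\theta)\|\le2\Delta(2+\theta_{\max})$.

Let $h$ be the image of the signed measure $(\wh\theta-\theta)\Prob_Y$ under $\psi$. Then $\|h\|\le3(1+\theta_{\max})$. Moreover, $\T(\wh\theta-\theta)$ is the kernel embedding of $k*h$, so $\|k*h\|_{-s}\le2\Delta(2+\theta_{\max})$. For every $f\in\FF$ and every bounded holomorphic $\Phi$ on $S_\sigma$, \eqref{eq:calc} gives
\begin{align*}
\big|\E_\Prob\big[(\wh\theta-\theta)(Y)\,c_i(f(X))\,\varphi_i(\psi(Y))\big]\big|&\le B\,\|k*(\varphi_ih)\|_{-s}\\
&\le CB(1+\theta_{\max})\Big(\sup_{I_a}|\varphi_i-\Phi|+\Delta\|\Phi\|_{S_\sigma}\Big).
\end{align*}
Sum over $i$. Up to a term independent of $f$, the weighted source risk differs from $\Loss(f,\Qrob)$ by at most the bound in the theorem.

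Finally, condition on $\wh\theta$. On the second half of the source sample, apply the concentration inequality to the vector
\[
\big((1+\wh\theta(Y))\,\varphi_i(\psi(Y))\,\kappa_X\big)_{i\le p}\in(H^s)^p .
\]
With probability at least $1-\delta/4$, the empirical and population weighted risks differ by at most $CB(1+\theta_{\max})\Delta\sum_i\sup_{I_a}|\varphi_i|$, uniformly over $\FF$ and again up to a term independent of $f$. This is dominated by the previous error, because $\Delta\le1$ implies
\[
\Delta\sup_{I_a}|\varphi_i|\le\sup_{I_a}|\varphi_i-\Phi|+\Delta\|\Phi\|_{S_\sigma}.
\]
The excess risk of $\wh f$ is at most twice the sum of the two errors. \qed

\end{document}
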